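# Strong Convergence Theorems with Hidden Errors for Bregman Quasi-Nonexpansive Operators in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many Bregman quasi-nonexpansive operators whose asymptotic fixed points are fixed points, and which are evaluated with errors that cannot be observed. We determine exactly the classes of error bounds under which some deterministic method converges strongly to the Bregman projection of a given point onto the common fixed point set. The space may be any nonzero reflexive Banach space. The Bregman function is Fréchet differentiable, bounded on bounded sets, and satisfies a local uniform convexity condition. Either the operators are continuous, or they are bounded on bounded sets and the gradient is uniformly continuous on such sets. Some classes of unbounded errors can be tolerated, but the class of all errors tending to zero cannot. We also prove a theorem on the hybrid projection method which contains that of Reich and Sabach.

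*2020 Mathematics Subject Classification.* 47H09, 47J25, 65J15, 90C25.

*Key words and phrases.* Bregman projection, computational error, hybrid method, quasi-nonexpansive operator, reflexive Banach space, shrinking projection method.

## 1. Introduction

Throughout this paper $X\neq\{0\}$ is a real reflexive Banach space, $f:X\to\mathbb R$ is a differentiable convex function with Bregman distance $D_f$, and $\mathbb N=\{1,2,\dots\}$. Given $x_0\in X$ and operators $T_1,\dots,T_N:X\to X$, we wish to approximate the Bregman projection $\operatorname{proj}^f_F(x_0)$ onto their common fixed point set $F\ne\varnothing$.

Reich and Sabach [17, Theorem 1] solved this problem for Bregman strongly nonexpansive operators whose asymptotic fixed points are fixed points. Their function $f$ is Legendre, and is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. Such a function exists only on a superreflexive space (see [6]). Their algorithm belongs to the line of hybrid methods begun by Haugazeau [11] (see also [3]). It computes $y_n^i=T_i(x_n+e_n^i)$, where $e_n^i\to0$, and uses the half-spaces
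$$\{p\in X: D_f(p,y_n^i)\le D_f(p,x_n+e_n^i)\}.$$
To form these half-spaces one has to know the errors $e_n^i$, and the value $y_n^i$ has to be exact. A single unobserved error may cut off the solution permanently. The difficulty of perturbing Haugazeau-type methods is also noted in [2].

Several related results are available. For exact evaluations, quasi-nonexpansivity is known to suffice in methods of this kind (see, e.g., [16]), and the shrinking projection method of [19] works without uniform convexity of the space [14]. The papers [12, 13] concern nonsummable errors in the projection step. Uba [20, Theorem 4.4] allows the Bregman inequality to fail by a known null sequence, which is used to enlarge the half-spaces. In Hilbert space, anchored proximal iterations tolerate errors which are small relative to the anchoring weights [5]. These are sufficient conditions for particular algorithms. We ask which errors can be tolerated by *any* algorithm.

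Suppose that all we know about the unobserved errors is that they are eventually bounded by some unspecified member of a class $\mathcal E\subset[0,\infty]^{\mathbb N}$. We call $\mathcal E$ *admissible* if it is covered by countably many sets $\mathcal K_k$, closed in the product topology, such that
$$\liminf_{n\to\infty}(\varepsilon_n+\eta_n)=0\qquad\text{for all }\varepsilon\in\mathcal E\text{ and }\eta\in\textstyle\bigcup_k\mathcal K_k. \tag{1.1}$$
Our main result (Theorems 2 and 3, combined in Corollary 2) is that **a strongly convergent deterministic method exists if and only if $\mathcal E$ is admissible.** For every other class, no such method converges even weakly to some fixed point for all continuous Bregman strongly nonexpansive operators.

Our hypotheses on $f$ are weaker than those of [17] and can be met in every reflexive space. The operators are Bregman quasi-nonexpansive, and their asymptotic fixed points are fixed points. We also need them to be continuous, or else to be bounded on bounded sets with $\nabla f$ uniformly continuous on such sets. This last requirement does not appear in [17], but it holds there automatically if $f$ is coercive or if the operators are Bregman firmly nonexpansive. Theorem 1, on the hybrid method, contains [17, Theorem 1] without any additional hypothesis.

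Some of our ideas have precedents in other fields. The impossibility of handling all vanishing errors is an analogue of Bakushinskii's theorem on ill-posed problems [1]. Keeping track of all error patterns is familiar from searching with lies [18]. Our rule for choosing among these patterns is inspired by the slicing selections of [10]. The proof of necessity adapts the locking sequence argument of [4], and conditions resembling (1.1) occur in the theory of ideal limits [8, 15].

Section 2 collects the tools we need, and Section 3 contains the two convergence theorems. Necessity is proved in Section 4. Section 5 gives examples of classes of errors, and Sections 6 and 7 treat feasibility, monotone inclusion and equilibrium problems.

## 2. Preliminaries

### 2.1. Some facts about the function $f$

The Bregman distance is $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. We always assume the following.

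**(A1)** $f$ is convex, Fréchet differentiable and bounded on bounded sets.

**(A2)** For each $x\in X$, each of the relations $D_f(y_n,x)\to0$ and $D_f(x,y_n)\to0$ implies that $y_n\to x$.

By (A1), $f$ is Lipschitz on bounded sets, and $\nabla f$ is norm continuous and bounded on bounded sets. By (A2), $f$ is strictly convex.

Every reflexive space has an equivalent norm which is Fréchet differentiable and locally uniformly convex [9, Chapter VII]. For such a norm, $f=\frac12\|\cdot\|^2$ satisfies (A1) and (A2), because
$$\tfrac14\left(2\|x\|^2+2\|y\|^2-\|x+y\|^2\right)\le\min\{D_f(x,y),D_f(y,x)\}.$$

We use the three point identity
$$D_f(p,x)=D_f(p,y)+D_f(y,x)+\langle\nabla f(y)-\nabla f(x),p-y\rangle. \tag{2.1}$$
Since $\nabla f$ is monotone, it yields
$$D_f(p,y)+D_f(y,x)\le D_f(p,x)\qquad\text{if } y\in[p,x]. \tag{2.2}$$
Since $0\le D_f(y,x)\le\langle\nabla f(y)-\nabla f(x),y-x\rangle$, it also yields
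$$|D_f(p,x)-D_f(p,y)|\le\|\nabla f(x)-\nabla f(y)\|_*\,(\|p-y\|+\|x-y\|). \tag{2.3}$$

The function $f$ is *totally convex on bounded sets* if $\inf\{D_f(y,x):x\in E,\ \|y-x\|=t\}>0$ for each nonempty bounded set $E$ and each $t>0$. It is *coercive* if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

**Proposition 1.** *Let $f$ satisfy* (A1).

(i) *If $f$ is uniformly Fréchet differentiable on bounded sets, then $\nabla f$ is uniformly continuous on bounded sets.*

(ii) *If $f$ is totally convex on bounded sets, $D_f(y_n,x_n)\to0$, and one of the two sequences is bounded, then $x_n-y_n\to0$. In particular,* (A2) *holds.*

**Proof.** For (i) see [17, Proposition 1]. For bounded $\{x_n\}$, part (ii) is [7, Lemma 2.1.2]. If $\{y_n\}$ is bounded, let $x_n'$ be the point of $[y_n,x_n]$ at distance $\min\{1,\|x_n-y_n\|\}$ from $y_n$. Then $D_f(y_n,x'_n)\to0$ by (2.2), and the first case applies. □

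### 2.2. Some facts about Bregman projections

By (A2) and the convexity of $D_f(\cdot,x)$, for each $x$ there is $\mu>0$ such that
$$D_f(y,x)\ge\mu\|y-x\|\qquad\text{whenever }\|y-x\|\ge1. \tag{2.4}$$
Hence $D_f(\cdot,x)$ has a unique minimizer $\bar x=\operatorname{proj}^f_C(x)$ on each nonempty closed convex set $C$. By the optimality condition and (2.1), for all $p\in C$,
$$\langle\nabla f(x)-\nabla f(\bar x),p-\bar x\rangle\le0,\qquad D_f(p,\bar x)+D_f(\bar x,x)\le D_f(p,x). \tag{2.5}$$
We fix $x_0\in X$ and write $h=D_f(\cdot,x_0)$. The next fact is a variant of [17, Proposition 6].

**Proposition 2.** *Let $\bar x=\operatorname{proj}^f_C(x_0)$. If $\limsup h(v_n)\le h(\bar x)$ and all weak subsequential limits of $\{v_n\}$ lie in $C$, then $v_n\to\bar x$.*

**Proof.** The sequence is bounded by (2.4). Its weak subsequential limits minimize $h$ on $C$, so $v_n\rightharpoonup\bar x$. Consequently,
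$$D_f(v_n,\bar x)=h(v_n)-h(\bar x)-\langle\nabla f(\bar x)-\nabla f(x_0),v_n-\bar x\rangle\to0,$$
and (A2) applies. □

### 2.3. Some facts about Bregman quasi-nonexpansive operators

For $T:X\to X$, let $F(T)$ be the fixed point set. Let $\hat F(T)$ be the set of *asymptotic fixed points*, that is, weak limits of sequences $\{x_n\}$ with $x_n-Tx_n\to0$. We say that $T$ is *Bregman quasi-nonexpansive* (BQNE) if $F(T)\ne\varnothing$ and
$$D_f(p,Tx)\le D_f(p,x)\qquad\text{for all }p\in F(T),\ x\in X.$$
A BQNE operator with $\hat F(T)=F(T)$ is *Bregman strongly nonexpansive* (BSNE) if, for $p\in F(T)$ and bounded $\{x_n\}$, the relation $D_f(p,x_n)-D_f(p,Tx_n)\to0$ forces $D_f(Tx_n,x_n)\to0$.

**Proposition 3.** *If $T$ is BQNE, then $F(T)$ is closed and convex, and $T$ is continuous at each point of $F(T)$. If $f$ is coercive, then $T$ is bounded on bounded sets.*

**Proof.** We have $F(T)=\bigcap_{x\in X}\{p:D_f(p,Tx)\le D_f(p,x)\}$, as one sees by taking $x=p$. Each of these inequalities is affine in $p$. Continuity at fixed points follows from (A2).

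Let $p\in F(T)$, let $x$ range over a bounded set, and put $y=Tx$. Then $D_f(p,y)$ is bounded. For $\|q\|\le1$,
$$0\le D_f(p+q,y)=D_f(p,y)+f(p+q)-f(p)-\langle\nabla f(y),q\rangle.$$
Thus $\|\nabla f(y)\|_*\le L$ for a constant $L$. So $f(y)\le f(0)+L\|y\|$, and coercivity bounds $y$. □

Our basic hypothesis on the operators is the following.

**(B)** Each $T_i$ is BQNE with $\hat F(T_i)=F(T_i)$, and $F:=\bigcap_{i=1}^NF(T_i)\ne\varnothing$.

We write $u=\operatorname{proj}^f_F(x_0)$.

### 2.4. Visible and hidden errors

At each time $n\in\mathbb N$, a point $w_n$ is queried, and the *report* $(z_n^i,y_n^i)_{i=1}^N$ is returned, where
$$z_n^i=w_n+e_n^i,\qquad y_n^i=T_i(z_n^i+a_n^i)+b_n^i. \tag{2.6}$$
The errors $e_n^i$ are *visible*, and we always assume that $e_n^i\to0$. The errors $a_n^i$ and $b_n^i$ are *hidden*. In [17] the hidden errors are zero.

Let $\Omega=[0,\infty]^{\mathbb N}$, a compact metrizable space. The hidden errors *obey* $\varepsilon\in\Omega$ if $\|a_n^i\|,\|b_n^i\|\le\varepsilon_n$ for all $i$ and all sufficiently large $n$. Nothing is assumed about their directions.

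A *method* is a deterministic rule which assigns to each finite list of reports a current estimate and the next query. It may depend on $X$, $f$, $x_0$, $N$ and a nonempty class $\mathcal E\subset\Omega$. It has no other information about the operators or about the member of $\mathcal E$ which the errors obey.

If $\mathcal E$ is admissible, we take the sets $\mathcal K_k$ in (1.1) to be nonempty and increasing. This can be arranged by passing to finite unions.

**Proposition 4.** *Let $\mathcal E$ be admissible, $\varepsilon\in\mathcal E$, $k,s\in\mathbb N$ and $\theta>0$. There is a finite set $S\subset\{j\ge s:\varepsilon_j<\theta\}$ such that each $\eta\in\mathcal K_k$ satisfies $\eta_j<\theta$ for some $j\in S$.*

**Proof.** By (1.1), the open sets $\{\eta:\eta_j<\theta\}$, where $j\ge s$ and $\varepsilon_j<\theta$, cover the compact set $\mathcal K_k$. □

## 3. Two Strong Convergence Theorems

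Our first algorithm is a hybrid method in which the projections may also be inexact. Suppose that $\nabla f$ is uniformly continuous on bounded sets, and let $\omega_R$ be its modulus of continuity on the ball of radius $R$ about the origin. Given a null sequence $\delta_n\ge0$, a diagonal argument provides a null sequence $\tau_n\ge0$ such that, for each $R>0$,
$$R\,(\delta_n+\omega_R(\delta_n))\le\tau_n\qquad\text{for all large }n. \tag{3.1}$$
In Hilbert space, with $f=\frac12\|\cdot\|^2$, one may take $\tau_n=\sqrt{\delta_n}$.

Fix a set $M\subset\mathbb N$ of restart times with $1\in M$, and put $r(n)=\max\{m\in M:m\le n\}$. The algorithm is
$$
\begin{cases}
x_1=x_0,\qquad w_n=x_n+c_n,\qquad (z_n^i,y_n^i)\text{ as in (2.6)},\\
C_n=\{p: D_f(p,y_n^i)\le D_f(p,z_n^i)+\tau_n,\ i=1,\dots,N\},\\
Q_n=\{p:\langle\nabla f(x_0)-\nabla f(w_n),p-w_n\rangle\le\tau_n\},\\
x_{n+1}=x_0\quad\text{if }n+1\in M\text{ or }C_n\cap Q_n=\varnothing,\\
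x_{n+1}=\operatorname{proj}^f_{C_n\cap Q_n}(x_0)\quad\text{otherwise}.
\end{cases}\tag{3.2}
$$
Here $c_n$ is the error in the projection. Only $w_n$, and not $x_n$, needs to be known.

**Theorem 1.** *Let $f$ be a convex function which is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. Let* (B) *and* (3.1) *hold. Assume one of the following:*

(a) *$M$ is infinite, each $T_i$ is bounded on bounded sets, and $\|a_n^i\|,\|b_n^i\|,\|c_n\|\le\delta_n$ for all $i$ and all large $n$;*

(b) *$M=\{1\}$ and $a_n^i=b_n^i=c_n=0$ for all $i$ and $n$.*

*Then the points generated by* (3.2) *satisfy $w_{m_k}\to\operatorname{proj}^f_F(x_0)$ whenever $m_k-r(m_k)\to\infty$.*

In case (a) one may take for $M$ the set of squares, and $m_k=(k+1)^2-1$. Case (b), with $\delta_n=\tau_n=0$ and $m_k=k$, contains [17, Theorem 1].

**Proof.** The argument has four steps.

**Claim 1.** *For all large $n$ we have $u\in C_n\cap Q_n$ and*
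$$D_f(u,x_n)+h(x_n)\le h(u). \tag{3.3}$$

Inequality (3.3) holds for $n\in M$. Suppose that it holds for some $n$. By (2.1), it is equivalent to $\langle\nabla f(x_0)-\nabla f(x_n),u-x_n\rangle\le0$. We also have
$$D_f(u,T_i(z_n^i+a_n^i))\le D_f(u,z_n^i+a_n^i).$$
In case (b) these two inequalities give $u\in C_n\cap Q_n$.

In case (a), (3.3) confines $x_n$ to a fixed bounded set. So, for large $n$, the points $w_n$, $z_n^i$, $z_n^i+a_n^i$, $T_i(z_n^i+a_n^i)$ and $y_n^i$ lie in a fixed ball. Using (2.3), we obtain a constant $R$, independent of $n$, such that
$$D_f(u,y_n^i)\le D_f(u,z_n^i)+R\,\omega_R(\delta_n),$$
$$\langle\nabla f(x_0)-\nabla f(w_n),u-w_n\rangle\le R\,(\delta_n+\omega_R(\delta_n)).$$
By (3.1), $u\in C_n\cap Q_n$ if $n$ is large.

In both cases (2.5) now gives (3.3) for $n+1$. The claim follows by induction, starting from a large element of $M$ in case (a) and from $1$ in case (b).

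**Claim 2.** *If $n$ is large and $n+1\notin M$, then*
$$D_f(x_{n+1},w_n)\le h(x_{n+1})-h(x_n)+2\tau_n. \tag{3.4}$$

Since $x_{n+1}\in Q_n$, identity (2.1) gives $D_f(x_{n+1},w_n)\le h(x_{n+1})-h(w_n)+\tau_n$. As $h$ is Lipschitz on bounded sets, $|h(w_n)-h(x_n)|\le\tau_n$ for large $n$.

Now put $t_k=\sup\{\tau_n:n\ge m_k/2\}$, so that $t_k\to0$. Choose integers $L_k\to\infty$ with $L_k\le(m_k-r(m_k))/2$ and $L_kt_k\to0$.

**Claim 3.** *There are indices $n_k\in[m_k-L_k,m_k)$ such that $x_{n_k}\to u$.*

Summing (3.4) over this interval, we find $n_k$ with
$$D_f(x_{n_k+1},w_{n_k})\le h(u)/L_k+2t_k\to0.$$
By Proposition 1(ii), $x_{n_k+1}-w_{n_k}\to0$. Hence $D_f(x_{n_k+1},z^i_{n_k})\to0$. Since $x_{n_k+1}\in C_{n_k}$, also $D_f(x_{n_k+1},y^i_{n_k})\to0$, and so $x_{n_k+1}-y^i_{n_k}\to0$.

Thus both $z^i_{n_k}+a^i_{n_k}$ and its image under $T_i$ differ from $x_{n_k}$ by null sequences. The weak subsequential limits of $\{x_{n_k}\}$ therefore lie in $\bigcap_i\hat F(T_i)=F$. Since $h(x_{n_k})\le h(u)$, Proposition 2 applies.

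**Claim 4.** *$w_{m_k}\to u$.*

By (3.4), $h(x_{m_k})\ge h(x_{n_k})-2L_kt_k$, and the right-hand side tends to $h(u)$. Then (3.3) gives $D_f(u,x_{m_k})\to0$. Hence $x_{m_k}\to u$, and $c_{m_k}\to0$ finishes the proof. □

For continuous operators, repeated evaluation reduces every admissible class to case (a).

**Corollary 1.** *Let $f$ be as in Theorem 1, let* (B) *hold, and let each $T_i$ be continuous and bounded on bounded sets. Suppose that the hidden errors obey a member of an admissible class $\mathcal E$. Run* (3.2) *with $M$ the set of squares, $\delta_k=2/k$ and $\|c_k\|\le\delta_k$, obtaining the report for step $k$ as follows.*

*Starting at the current time $s$, query the current point $w$ repeatedly. Stop at the first time $n$ for which there is $m\in[s,n]$ with this property: for every $\eta\in\mathcal K_k$, some $j\in[s,n]$ satisfies*
$$\eta_j\le1/k,\qquad\|z_j^i-w\|\le1/k,\qquad\|y_j^i-y_m^i\|\le1/k\qquad(i=1,\dots,N).$$
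*Use $(w,y_m^i)_{i=1}^N$ as the report, with the least such $m$.*

*Then each step is finite, and the conclusion of Theorem 1 holds.*

**Proof.** Let the errors obey $\varepsilon\in\mathcal E$, and suppose that step $k$ never ends. By continuity there is $\theta\in(0,1/k)$ such that, for all large $j$ with $\varepsilon_j<\theta$, we have $\|z_j^i-w\|\le1/k$ and $\|y_j^i-T_iw\|\le1/(2k)$. Proposition 4 then shows that the stopping rule is met, a contradiction.

For large $k$ we have $\varepsilon\in\mathcal K_k$, and the error bounds hold from time $k$ on. Taking $\eta=\varepsilon$ in the stopping rule gives $y_m^i=T_i(w+a)+b$ with $\|a\|,\|b\|\le2/k$. So Theorem 1(a) applies. □

Our second algorithm is a branching form of the shrinking projection method. It needs no total convexity on bounded sets, and it works under either of the following hypotheses.

**(H1)** Each $T_i$ is continuous.

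**(H2)** Each $T_i$ is bounded on bounded sets, and $\nabla f$ is uniformly continuous on bounded sets.

Let $\mathcal E$ be admissible. The algorithm consists of *searches*. Each search has parameters $k\in\mathbb N$ and $\lambda>0$, and a starting time $s$. For $0\le t<\infty$, put
$$\sigma(y,t)=(k+\|y\|+t)\sup\{\|\nabla f(y')-\nabla f(y)\|_*:\|y'-y\|\le t\},$$
$$H_j(t)=\{p:D_f(p,y_j^i)\le D_f(p,z_j^i)+\sigma(y_j^i,t)+\sigma(z_j^i,t),\ i=1,\dots,N\},$$
and let $H_j(\infty)=X$. These sets are closed and convex, and they increase with $t$. Two applications of (2.3) show that
$$u\in H_j(t)\qquad\text{if }\|u\|\le k\text{ and }\|a_j^i\|,\|b_j^i\|\le t\text{ for all }i. \tag{3.5}$$

For $\eta\in\Omega$, let $[\eta]_j=\lceil j\eta_j\rceil/j$ if $\eta_j\le1$, and $[\eta]_j=\infty$ otherwise. For $n\ge s$, consider the finite set of *words*
$$W_n=\{([\eta]_s,\dots,[\eta]_{n-1}):\eta\in\mathcal K_k\},$$
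where $W_s$ consists of the empty word. A word is a guess about the sizes of the errors made so far. For $\beta\in W_n$, set
$$C(\beta)=\bigcap_{j=s}^{n-1}H_j(\beta_j),\qquad d(\beta)=\inf_{C(\beta)}h,$$
with $C(\beta)=X$ for the empty word and $\inf\varnothing=\infty$. The function $d$ does not decrease when a word is extended. Call $\beta$ *live* if $d(\beta)\le\lambda$.

For a live word $\beta$ and $l\in\mathbb N$, let $\rho_l(\beta)$ be the shortest initial segment $\gamma$ of $\beta$ with
$$\lfloor l\,d(\gamma)\rfloor=\lfloor l\,d(\beta)\rfloor.$$
Order the words first by length and then lexicographically. Each word has finitely many predecessors in this order.

At time $n=s,s+1,\dots$ the search proceeds as follows.

**(S1)** If $W_n$ has no live word, the search *fails*.

**(S2)** Otherwise choose a live $\beta^n\in W_n$ for which the tuple $(\rho_1(\beta^n),\dots,\rho_n(\beta^n))$ is lexicographically least, breaking ties by the order of words. Query $w_n=\operatorname{proj}^f_{C(\beta^n)}(x_0)$.

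**(S3)** Let $S_n$ be the set of $j\in[s,n]$ such that $\|z_j^i-w_n\|\le1/k$ and $\|y_j^i-w_n\|\le1/k$ for all $i$. If every $\beta\in W_{n+1}$ has $\beta_j\le1/k$ for some $j\in S_n$, the search *succeeds* and returns $w_n$.

*Stage $k$* runs searches with $\lambda=1/k,2/k,\dots,k$ in turn, until one succeeds. Its output $u_k$ is the point returned, or $x_0$ if all these searches fail. The stages $k=1,2,\dots$ are run consecutively. The current estimate is the latest output, and initially $x_0$. Every search makes at least one query, so stage $k$ starts no earlier than time $k$.

**Theorem 2.** *Let $f$ satisfy* (A1) *and* (A2). *Let the operators satisfy* (B) *and one of* (H1), (H2). *If $\mathcal E$ is admissible and the hidden errors obey some $\varepsilon\in\mathcal E$, then every stage is finite and $u_k\to\operatorname{proj}^f_F(x_0)$ strongly.*

**Proof.** In Claims 1–3 we suppose that some search never ends. Claim 4 derives a contradiction. We write $\tilde z_j^i=z_j^i+a_j^i$.

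**Claim 1.** *For each $l$ there is a word $\gamma_l$ such that $\rho_l(\beta^n)=\gamma_l$ for all large $n$.*

For a tuple of words $\Gamma=(\gamma_1,\dots,\gamma_l)$, let $\mathcal T_\Gamma$ be the set of live words $\beta$ with $\rho_m(\beta)=\gamma_m$ for $m\le l$. If $\beta\in\mathcal T_\Gamma$, then every initial segment of $\beta$ which is at least as long as all the $\gamma_m$ belongs to $\mathcal T_\Gamma$, by the monotonicity of $d$. Each $W_n$ is finite. Hence an infinite $\mathcal T_\Gamma$ meets $W_n$ for all large $n$. By König's lemma, it also contains all sufficiently long initial segments of some infinite word.

We construct the $\gamma_l$ inductively, so that $\beta^n\in\mathcal T_{(\gamma_1,\dots,\gamma_l)}$ for all large $n$. This holds trivially for the empty tuple. Suppose that it holds for $\Gamma=(\gamma_1,\dots,\gamma_l)$. Then $\mathcal T_\Gamma$ is infinite. Along the infinite word given by König's lemma, $d$ is nondecreasing and at most $\lambda$, so $\rho_{l+1}$ is eventually constant. Thus $\mathcal T_{(\Gamma,\gamma)}$ is infinite for some $\gamma$. Let $\gamma_{l+1}$ be the least such word.

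The set $\mathcal T_{(\Gamma,\gamma_{l+1})}$ meets $W_n$ for all large $n$. So (S2) ensures that $\rho_{l+1}(\beta^n)$ equals or precedes $\gamma_{l+1}$ for large $n$. There are finitely many predecessors $\gamma$, and $\mathcal T_{(\Gamma,\gamma)}$ is finite for each of them. Therefore $\rho_{l+1}(\beta^n)=\gamma_{l+1}$ for all large $n$.

**Claim 2.** *The sequence $\{w_n\}$ converges strongly to a point $\bar w$.*

It is bounded, since $h(w_n)\le\lambda$. By Claim 1, for each $l$ and all large $n$,
$$w_n\in C(\gamma_l),\qquad h(w_n)=d(\beta^n)<d(\gamma_l)+1/l.$$
Its weak subsequential limits therefore lie in $C^*=\bigcap_lC(\gamma_l)$, which is consequently nonempty. Let $\bar w=\operatorname{proj}^f_{C^*}(x_0)$. Since $d(\gamma_l)\le h(\bar w)$ for all $l$, we get $\limsup h(w_n)\le h(\bar w)$. Proposition 2 gives $w_n\to\bar w$.

**Claim 3.** *$\bar w\in F$.*

Choose $\eta^n\in\mathcal K_k$ which generates the word $\beta^n$. Some subsequence of $\{\eta^n\}$ converges to a point $\eta\in\mathcal K_k$. Fix $j\ge s$ with $\eta_j<1$, and put $t_j=\eta_j+2/j$. For large $n$ in the subsequence we have $\beta_j^n\le t_j$, and so $w_n\in H_j(t_j)$. Hence
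$$\bar w\in H_j(t_j). \tag{3.6}$$

By (1.1), there is an infinite set $J$ along which $\varepsilon_j+\eta_j\to0$. As $j\to\infty$ in $J$,
$$t_j\to0,\qquad z_j^i\to\bar w,\qquad\tilde z_j^i\to\bar w,\qquad y_j^i-T_i\tilde z_j^i\to0.$$
The continuity of $\nabla f$ gives $\sigma(z_j^i,t_j)\to0$. Also $\sigma(y_j^i,t_j)\to0$. Indeed, under (H1) the sequence $\{y_j^i\}_{j\in J}$ converges, while under (H2) it is bounded and $\nabla f$ is uniformly continuous on bounded sets.

Now (3.6) gives $D_f(\bar w,y_j^i)\to0$. By (A2), $y_j^i\to\bar w$, and hence $T_i\tilde z_j^i\to\bar w$. Thus $\bar w\in\hat F(T_i)=F(T_i)$ for each $i$.

**Claim 4.** *Every search ends.*

Otherwise Claims 2 and 3 apply, and each $T_i$ is continuous at $\bar w$ by Proposition 3. So there are $\theta\in(0,1/(2k))$ and $s'\ge\max\{s,2k\}$ such that
$$\|z_j^i-\bar w\|\le\frac1{2k},\qquad\|y_j^i-\bar w\|\le\frac1{2k}\qquad\text{whenever }j\ge s'\text{ and }\varepsilon_j<\theta.$$
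Let $S$ be the finite set given by Proposition 4 for $\varepsilon$, $k$, $s'$ and $\theta$. Since $w_n\to\bar w$, we have $S\subset S_n$ for large $n$. Each $\eta\in\mathcal K_k$ satisfies $[\eta]_j\le\theta+1/j\le1/k$ for some $j\in S$. Hence the search succeeds in (S3), a contradiction.

**Claim 5.** *$u_k\to u$.*

Let $k$ be so large that $\varepsilon\in\mathcal K_k$, $\|u\|\le k$, $h(u)\le k$, and the error bounds hold from time $k$ on. Since $[\varepsilon]_j\ge\varepsilon_j$, (3.5) shows that $u\in C(\beta)$ for every word $\beta$ generated by $\varepsilon$ during stage $k$. So a search of this stage with $\lambda\ge h(u)$ cannot fail. It follows that $u_k$ is returned by a successful search, and that
$$h(u_k)\le h(u)+1/k.$$
Apply (S3) to the word generated by $\varepsilon$. We obtain a time $j$ in stage $k$ with $\varepsilon_j\le1/k$ such that $z_j^i$ and $y_j^i$ lie within $1/k$ of $u_k$. Therefore
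$$\|\tilde z_j^i-u_k\|\le2/k,\qquad\|T_i\tilde z_j^i-u_k\|\le2/k\qquad(i=1,\dots,N).$$
The weak subsequential limits of $\{u_k\}$ thus lie in $\bigcap_i\hat F(T_i)=F$, and Proposition 2 gives $u_k\to u$. □

**Remark 1.** Theorem 2 makes no claim of efficiency. The number of words may grow exponentially, and all computations other than the evaluation of the operators are taken to be exact. In the setting of Corollary 1, each projection involves only $N+1$ half-spaces and may be inexact.

## 4. Necessity of Admissibility

We use a one-parameter family of operators which is available for every $X$ and $f$. Fix a unit vector $\zeta\in X$. Let $P$ be the Bregman projection onto the segment $I=[-\zeta,\zeta]$, and define
$$U_cx=P(x+c\zeta),\qquad c\in\mathbb R.$$

**Lemma 1.** *Each $U_c$ is a continuous BSNE operator with $\hat F(U_c)=F(U_c)$. Moreover, $F(U_0)=I$, and $F(U_{\pm c})=\{\pm\zeta\}$ for $c>0$.*

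**Proof.** The function $\varphi(t)=f(t\zeta)$ has a continuous, strictly increasing derivative. We have $Px=\psi(\langle\nabla f(x),\zeta\rangle)\zeta$, where $\psi(r)$ minimizes $\varphi(t)-rt$ over $[-1,1]$. The function $\psi$ is continuous and nondecreasing. Hence $U_c$ is continuous, and the coefficient of $\zeta$ in $U_cx$ is nondecreasing in $c$. Also
$$U_c(t\zeta)=\max\{-1,\min\{t+c,1\}\}\,\zeta,$$
which identifies the fixed points. Continuity and the compactness of $I$ give $\hat F(U_c)=F(U_c)$.

Let $p\in F(U_c)$. By the monotonicity in $c$, we have $U_cx\in[p,Px]$. So (2.2) and (2.5) yield
$$D_f(p,U_cx)+D_f(U_cx,Px)+D_f(Px,x)\le D_f(p,x). \tag{4.1}$$
In particular, $U_c$ is BQNE.

Suppose that $\{x_n\}$ is bounded and $D_f(p,x_n)-D_f(p,U_cx_n)\to0$. By (4.1), $D_f(U_cx_n,Px_n)\to0$ and $D_f(Px_n,x_n)\to0$. Every subsequence has a further subsequence along which $Px_n$ converges to some $q\in I$. Along it, $D_f(q,x_n)\to0$, because $\{\nabla f(x_n)\}$ is bounded. Thus $x_n\to q$ and $D_f(U_cq,q)=0$, so that $D_f(U_cx_n,x_n)\to0$. Hence this limit holds for the whole sequence. □

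**Theorem 3.** *Let $f$ satisfy* (A1) *and* (A2), *and let $\varnothing\ne\mathcal E\subset\Omega$. Suppose that there is a method whose estimates converge weakly to a fixed point of $U_c$ whenever $c\in\mathbb R$, $T_1=\dots=T_N=U_c$, $e_n^i=b_n^i=0$, and the errors $a_n^i$ obey a member of $\mathcal E$. Then $\mathcal E$ is admissible.*

**Proof.** Choose $\xi\in X^*$ with $\langle\xi,\zeta\rangle=1$. Given a nonempty finite sequence $\mathbf t=(t_1,\dots,t_n)$ of rational numbers, answer the first $n$ queries of the method by
$$z_j^i=w_j,\qquad y_j^i=P(w_j+t_j\zeta).$$
Let $G(\mathbf t)$ be the value of $\xi$ at the resulting estimate. For every $c$, these answers are reports for the operator $U_c$ with hidden errors $a_j^i=(t_j-c)\zeta$.

For $\eta\in\Omega$, an *$\eta$-extension* of $\mathbf t$ is a finite rational sequence $\mathbf t'$ which extends $\mathbf t$ and whose new terms satisfy $t_j'=0$ or $|t_j'|<\eta_j$. Define the countably many sets
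$$\mathcal K_{\mathbf t}=\{\eta\in\Omega:|G(\mathbf t')-G(\mathbf t)|\le1/2\text{ for every }\eta\text{-extension }\mathbf t'\text{ of }\mathbf t\}.$$
For fixed $\mathbf t'$, being an $\eta$-extension of $\mathbf t$ is an open condition on $\eta$. Hence each $\mathcal K_{\mathbf t}$ is closed.

**Claim 1.** *The sets $\mathcal K_{\mathbf t}$ cover $\mathcal E$.*

Suppose that $\varepsilon\in\mathcal E$ lies in none of them. Starting from $\mathbf t=(0)$, we can pass repeatedly to an $\varepsilon$-extension which changes $G$ by more than $1/2$. This produces an infinite sequence with $|t_j|\le\varepsilon_j$ along which $G$ diverges. But this sequence describes a run for $U_0$ whose errors obey $\varepsilon$, so the estimates converge weakly. This is a contradiction.

**Claim 2.** *If $\varepsilon\in\mathcal E$ and $\eta\in\mathcal K_{\mathbf t}$, then $\liminf(\varepsilon_j+\eta_j)=0$.*

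Otherwise there is a rational $c>0$ such that $\varepsilon_j+\eta_j>2c$ for all large $j$. For each choice of sign, continue $\mathbf t$ by
$$t_j^\pm=\begin{cases}\pm c,&\eta_j>c,\\0,&\eta_j\le c.\end{cases}$$
All finite parts of these continuations are $\eta$-extensions of $\mathbf t$. So $G$ stays within $1/2$ of $G(\mathbf t)$ along both.

On the other hand, $|t_j^\pm\mp c|\le\varepsilon_j$ for all large $j$. The two continuations therefore describe runs for $U_c$ and $U_{-c}$ whose errors obey $\varepsilon$. By Lemma 1, $G$ tends to $1$ along the first and to $-1$ along the second. This is impossible, since both limits must lie within $1/2$ of $G(\mathbf t)$.

The two claims establish admissibility. □

Theorem 2, Lemma 1 and Theorem 3 together give our main result.

**Corollary 2.** *Let $X\ne\{0\}$ be reflexive, let $f$ satisfy* (A1) *and* (A2), *and fix $x_0\in X$ and $N\in\mathbb N$. For a nonempty class $\mathcal E\subset\Omega$, the following are equivalent:*

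(i) *$\mathcal E$ is admissible.*

(ii) *Some method converges strongly to $\operatorname{proj}^f_F(x_0)$ for all operators satisfying* (B) *and one of* (H1), (H2), *all visible errors tending to zero, and all hidden errors obeying a member of $\mathcal E$.*

(iii) *Some method converges weakly to a point of $F$ for all continuous BSNE operators satisfying* (B), *whenever $e_n^i=b_n^i=0$ and the errors $a_n^i$ obey a member of $\mathcal E$.*

In particular, the answer does not depend on the space, on the function $f$, or on the number of operators.

## 5. Classes of Errors

A single sequence $\varepsilon$ forms an admissible class if and only if $\liminf\varepsilon_n=0$. For vanishing errors, the criterion takes the following form.

**Proposition 5.** *A nonempty class $\mathcal E$ of null sequences is admissible if and only if there is $g:\mathbb N\to\mathbb N$, with $g(n)\ge n$, such that every $\varepsilon\in\mathcal E$ satisfies*
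$$\min_{n\le j\le g(n)}\varepsilon_j\le1/n\qquad\text{for all large }n. \tag{5.1}$$
*The class of all null sequences is not admissible.*

**Proof.** Suppose that $\mathcal E$ is admissible. Apply Proposition 4 to a fixed member of $\mathcal E$, with $k=s=n$ and $\theta=1/n$, and let $g(n)=\max S$. Every $\varepsilon\in\mathcal E$ belongs to $\mathcal K_n$ for large $n$, which gives (5.1).

Conversely, let $\mathcal K_k$ be the closed set of sequences which satisfy the inequality in (5.1) for all $n\ge k$. Its members have lower limit zero. Since the members of $\mathcal E$ tend to zero, (1.1) follows.

Finally, given $g$, choose $n_1=1$ and $n_{m+1}>g(n_m)$. The null sequence defined by $\varepsilon_j=2/n_m$ for $n_m\le j<n_{m+1}$ violates (5.1). □

Thus the knowledge of the errors in [17, Theorems 1 and 2] cannot be dispensed with. If one knows only that they tend to zero, then no deterministic method reaches the conclusion of those theorems for all the operators considered there.

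Admissible errors need not vanish, or even be bounded. Fix a null sequence $\delta_j\ge0$ and put
$$\Delta_n(\varepsilon)=\#\{j\le n:\varepsilon_j\le\delta_j\}-\#\{j\le n:\varepsilon_j>\delta_j\}.$$

**Proposition 6.** *The class $\{\varepsilon:\Delta_n(\varepsilon)\to+\infty\}$ is admissible. The class $\{\varepsilon:\inf_n\Delta_n(\varepsilon)>-\infty\}$ is not.*

**Proof.** The sets $\mathcal K_k=\{\eta:\Delta_n(\eta)\ge-k\text{ for all }n\}$ are closed and cover the first class. Let $\varepsilon$ belong to that class and let $\eta\in\mathcal K_k$. The number of $j\le n$ with $\max\{\varepsilon_j,\eta_j\}\le\delta_j$ is at least $(\Delta_n(\varepsilon)+\Delta_n(\eta))/2$, which tends to infinity. This gives (1.1).

The second class contains $(0,\infty,0,\infty,\dots)$ and $(\infty,0,\infty,0,\dots)$, whose sum is identically $\infty$. □

For $\delta_j=1/\log(j+1)$, the first class contains all nonnegative sequences in $\bigcup_{0<p<\infty}\ell^p$. Indeed, a nonnegative $\varepsilon\in\ell^p$ exceeds $\delta_j$ for at most $\|\varepsilon\|_p^p\log^p(n+1)$ indices $j\le n$.

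## 6. Convex Feasibility Problems

An operator $T:X\to X$ is *Bregman firmly nonexpansive* (BFNE) if, for all $x,y\in X$,
$$\langle\nabla f(Tx)-\nabla f(Ty),Tx-Ty\rangle\le\langle\nabla f(x)-\nabla f(y),Tx-Ty\rangle.$$
If $T$ has a fixed point, then taking it for $y$ and using (2.1) shows that $T$ is BQNE.

Every BFNE operator is continuous. Indeed, if $x_n\to x$, then
$$D_f(Tx_n,Tx)\le\|\nabla f(x_n)-\nabla f(x)\|_*\,\|Tx_n-Tx\|.$$
By (2.4), $\|Tx_n-Tx\|<1$ for large $n$. Hence $D_f(Tx_n,Tx)\to0$, and (A2) gives $Tx_n\to Tx$.

By (2.5), the Bregman projection onto a nonempty closed convex set $K$ is BFNE. Its asymptotic fixed points lie in $K$, because $K$ is weakly closed. Theorem 2 therefore yields the following result.

**Corollary 3.** *Let $f$ satisfy* (A1) *and* (A2), *and let $K_1,\dots,K_N$ be closed convex sets with nonempty intersection $K$. If the operators $T_i=\operatorname{proj}^f_{K_i}$ are evaluated as in* (2.6), *with hidden errors obeying a member of an admissible class, then the outputs $u_k$ of Theorem 2 converge strongly to $\operatorname{proj}^f_K(x_0)$.*

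## 7. Zeroes of Monotone Operators and Equilibrium Problems

Let $f$ be a coercive Legendre function which is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. Let $A:X\to2^{X^*}$ be maximal monotone. Let $g$ be a monotone bifunction on a nonempty closed convex set which vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second.

According to [17, Sections 5 and 6], the resolvents $\operatorname{Res}^f_A$ and $\operatorname{Res}^f_g$ are BFNE operators defined on all of $X$, and their asymptotic fixed points are fixed points. Their fixed point sets are, respectively, $A^{-1}(0)$ and the solution set of the equilibrium problem for $g$. These resolvents are continuous by Section 6, and those with a fixed point are bounded on bounded sets by Proposition 3.

**Corollary 4.** *Let $f$ be as in this section. Let each $T_i$ be a resolvent of one of these two types or a Bregman projection, and suppose that the corresponding problems have a nonempty common solution set $Z$. If the hidden errors obey a member of an admissible class, then the outputs $u_k$ of Theorem 2, and the points $w_{m_k}$ of Corollary 1, converge strongly to $\operatorname{proj}^f_Z(x_0)$.*
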